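# A Sharp Limit on the Advantage of Expected over Observed Fisher Information in Interval Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence interval for one component of a $p$-dimensional parameter can be built from the observed or the expected Fisher information matrix (FIM). Jiang compared the two by the mean-squared error (MSE) of the resulting confidence level, and concluded in favor of the expected FIM. We determine how large this advantage can be throughout a range of parameter values. Consider a smooth model for $n$ independent observations that satisfies moment, convergence and consistency conditions. Suppose that its statistical curvature is at least $\gamma_0>0$ along a least favorable curve of Fisher length $L$. If $\gamma_0L>\pi\sqrt{2p}$, then on some open set of parameter values the ratio of the two MSEs is asymptotically at most $n\gamma_0^2/(\gamma_0^2-2p\pi^2/L^2)^2$. The constant and the threshold are best possible for every $p$. Below the threshold, there are i.i.d. models in which the ratio is at least of order $n^3$ at every parameter value. Any power of $n$ can be reached there if the model may depend on $n$.

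**Index Terms:** MLE, observed FIM, expected FIM, interval estimation, statistical curvature

## I. Introduction

In a regular model the maximum likelihood estimate (MLE) is asymptotically normal, with covariance given by the inverse Fisher information. To turn this into a confidence interval, one evaluates either the observed FIM or the expected FIM at the MLE.

Which choice is better depends on the criterion. Efron and Hinkley [2] favor the observed FIM for estimating a conditional variance, and Lindsay and Li [3] favor it for estimating the realized squared error. Cao [4] takes the unconditional covariance as the target and favors the expected FIM. Yuan and Spall [5] carry this comparison over to confidence levels for a scalar parameter. Jiang [1] treats the components of a vector parameter, and his main theorem states that

$$\liminf_{n\to\infty}R_n\ge1,\qquad R_n=\mathrm{MSE}_H/\mathrm{MSE}_F .$$

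Here $\mathrm{MSE}_H$ and $\mathrm{MSE}_F$ are the errors of the confidence level under the observed and the expected FIM.

This article asks how far that inequality can be strengthened. The ratios simulated in [1] lie between 1 and 3.3, but $R_n$ can diverge, for instance after a variance-stabilizing transformation. We are not aware of an earlier general upper bound on its growth.

The answer depends on the product $\gamma_0L$ of curvature and Fisher length. Under the conditions of Section II.C, we prove the following.

- If $\gamma_0L\ge\pi\sqrt{2p}$, then $R_n=O(n)$ on some open set of parameter values. On that set $\mathrm{MSE}_F$ is at least of order $\mathrm{MSE}_H^2$, so the expected FIM can at best square the error of the observed FIM (Theorem 1).
- Our constants in these bounds cannot be improved. If $\gamma_0L<\pi\sqrt{2p}$, the linear bound fails even for i.i.d. models (Theorem 2).

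Several ingredients are classical. The second-order variance of the MLE is due to Efron [6] for a scalar parameter and is developed for vector parameters by Amari [7]. We rederive it in the form we need. Differential inequalities for a bias function underlie second-order admissibility [8], and constants of the form $\pi^2/L^2$ appear in second-order minimax theory [9], [10]. Those results concern the risk of a point estimate. The comparison argument in Theorem 1 is the Riccati argument familiar from Myers' theorem [11]. The contribution here is the bound on $R_n$, its threshold, and the models that show both to be sharp.

## II. Mathematical Modeling

### A. Problem Description

For each $n$, let $X_1,\dots,X_n$ be independent with positive densities $p_{ni}(x,\theta)$, where $\theta$ ranges over an open set $\Theta\subset\mathbb R^p$. The densities may depend on both $i$ and $n$, so i.i.d. samples and the non-identically distributed samples of [1] are special cases.

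We write $\theta$ for the true value and $t$ for its first component, which is the component of interest. The corresponding MLEs are $\hat\theta$ and $\hat t$. With $\ell_{ni}=\log p_{ni}$, the observed and expected FIMs are

$$\bar H_n(\theta)=-n^{-1}\sum_i\nabla^2\ell_{ni}(X_i,\theta),\qquad \bar F_n(\theta)=E_\theta\bar H_n(\theta).$$

Put

$$V_n=n\operatorname{var}_\theta(\hat t),\qquad \hat v_H=\bar H_n(\hat\theta)^{-1}(1,1),\qquad \hat v_F=\bar F_n(\hat\theta)^{-1}(1,1).$$

Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$. The criterion of [1] assigns the level $2\Phi(z\sqrt{\hat v/V_n})-1$ to the interval $\hat t\pm z\sqrt{\hat v/n}$. This level differs from $1-\alpha$ by $\Pi(\hat v/V_n)$, where $\Pi(x)=2\Phi(z\sqrt x)-2\Phi(z)$. Thus

$$\mathrm{MSE}_H=E\big[\Pi(\hat v_H/V_n)^2\big],\qquad \mathrm{MSE}_F=E\big[\Pi(\hat v_F/V_n)^2\big].$$

When $\hat v$ is undefined or not positive, the level may be given any value in $[0,1]$. We set $R_n=\infty$ if $\mathrm{MSE}_F=0$. Since $\Pi$ is bounded and is smooth near 1,

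$$\Pi(x)=c_\alpha(x-1)+O\big((x-1)^2\big)\quad\text{for }x\ge0,\qquad c_\alpha=z\Phi'(z). \tag{1}$$

### B. Notation

The limits below exist under the conditions of Section II.C. Let

$$\bar S=n^{-1}\sum_i\nabla\ell_{ni}(X_i,\theta),\qquad \bar J=\bar F_n(\theta)-\bar H_n(\theta).$$

Let $(S,J)$ be a centered Gaussian pair with the limiting covariance of $\sqrt n(\bar S,\bar J)$. Define

$$F=\operatorname{cov}(S),\qquad \Gamma_{ab,c}=\operatorname{cov}(J_{ab},S_c),\qquad K_{abc}=\lim_n n^{-1}\sum_iE\,\partial_a\partial_b\partial_c\ell_{ni}.$$

Square brackets denote contraction, so that $\Gamma[x]_{ab}=\sum_c\Gamma_{ab,c}x_c$. Put

$$Z=F^{-1}S,\qquad Y=J-\Gamma[Z],\qquad w=F^{-1}e_1,\qquad v=w^TFw=F^{-1}(1,1).$$

The random matrix $Y$ is independent of $Z$. The first-order comparison involves

$$\rho^2=\frac{\nabla v^TF^{-1}\nabla v}{v^2},\qquad \gamma^2=\frac{E(w^TYw)^2}{v^2}.$$

We call $\gamma\ge0$ the *statistical curvature* for $t$. For $p=1$ it is Efron's curvature [6]. In general, $\gamma>0$ corresponds to the condition for strict inequality in [1].

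The second-order comparison involves

$$N_{bc}=\sum_aw_a(K_{abc}+\Gamma_{ab,c}+\Gamma_{ac,b}),\qquad B=\tfrac12\operatorname{tr}(F^{-1}N),\qquad \kappa=E(w^TYF^{-1}Yw),$$

$$\beta=v^{-1}\Big\{2w^T\nabla B+\tfrac12\operatorname{tr}\big[(F^{-1}N)^2\big]+\kappa\Big\}. \tag{2}$$

A *least favorable curve of length $L$* is a solution $\theta(s)\in\Theta$, $0\le s\le L$, of $d\theta/ds=w/\sqrt v$. It is a gradient line of $t$ in the Fisher metric, traversed at unit speed. For $p=1$ it is simply an interval on which $\int\sqrt F\,dt=L$.

A subscript $n$ marks the finite-sample version of a quantity. For example, $v_n=\bar F_n^{-1}(1,1)$, $Z_n=\bar F_n^{-1}\bar S$ and $Y_n=\bar J-\Gamma_n[Z_n]$. We write $O_*(a_n)$ for a random variable whose $L^q$ norm is $O(a_n)$ for every finite $q$, locally uniformly in $\theta$.

### C. Conditions

**C1.** Each $\ell_{ni}$ is infinitely differentiable in $\theta$. For every compact $D\subset\Theta$, every partial derivative $\partial$ of positive order and every $q$, the quantity $E_\theta\sup_{\theta'\in D}|\partial\ell_{ni}(X_i,\theta')|^q$ is bounded over $n$, $i$ and $\theta\in D$. Expectations of polynomials in these derivatives may be differentiated under the integral sign.

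**C2.** The average over $i$ of each joint cumulant of derivatives of $\ell_{ni}$, means included, converges locally uniformly in $\theta$. The limit $F$ of $\bar F_n$ is positive definite.

**C3.** The MLE is a measurable maximizer of the likelihood over $\Theta$ or its closure. For all $q,m,\varepsilon>0$, locally uniformly in $\theta$,

$$E_\theta\big[(1+|\hat\theta|)^q\,1\{|\hat\theta-\theta|>\varepsilon\}\big]=O(n^{-m}).$$

The derivative of an averaged cumulant is a finite sum of averaged cumulants. Hence the limits in C2 are smooth, and all their derivatives converge locally uniformly as well. One instance of this differentiation is

$$\partial_c\bar F_{n,ab}=-K_{n,abc}-\Gamma_{n,ab,c}. \tag{3}$$

### D. Existing lemmas

We need the standard stochastic expansion of the MLE (see [12] for the i.i.d. case), and recall why it holds under C1–C3. A *centered average* is a quantity $n^{-1}\sum_i(\partial\ell_{ni}-E\,\partial\ell_{ni})$.

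**Lemma 1.** Under C1–C3, for every $k\ge1$,

$$\hat\theta-\theta=P_1+\dots+P_k+O_*(n^{-(k+1)/2}).$$

Here $P_l$ is homogeneous of degree $l$ in centered averages, and its coefficients are fixed polynomials in $\bar F_n^{-1}$ and averaged cumulants. In particular,

$$P_1=Z_n,\qquad P_2=\bar F_n^{-1}\big(\bar JZ_n+\tfrac12K_n[Z_n,Z_n]\big).$$

Moreover,

$$V_n=v_n+\sum_{l=1}^kC_{l,n}n^{-l}+O(n^{-k-1}), \tag{4}$$

where each $C_{l,n}$ is a fixed polynomial in $\bar F_n^{-1}$ and averaged cumulants.

*Proof.* Centered averages are $O_*(n^{-1/2})$ by Rosenthal's inequality. Let $\mathcal E$ be the event that $|\hat\theta-\theta|\le\varepsilon$ and that $\bar H_n\succeq\varepsilon_0I$ on the $\varepsilon$-ball about $\theta$. For small $\varepsilon$ and $\varepsilon_0$, conditions C1–C3 give $P(\mathcal E^c)=O(n^{-m})$ for every $m$.

On $\mathcal E$ the MLE solves the score equation, so $|\hat\theta-\theta|\le|\bar S|/\varepsilon_0$. Together with C3, this gives $\hat\theta-\theta=O_*(n^{-1/2})$. Taylor expansion of the score equation and repeated substitution give the polynomials $P_l$.

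The mean of a product of $q$ centered averages is a sum over the partitions of the factors into blocks of size at least two. A partition with $r$ blocks contributes $n^{-(q-r)}$ times a product of averaged cumulants. Applying this rule to the expansion up to degree $2k+2$ gives (4). ∎

In the next three lemmas we set $\hat v_H=\hat v_F=v_n$ outside $\mathcal E$. This changes each MSE by $O(n^{-m})$ for every $m$.

## III. Theoretical Analysis

### A. Preliminary results

The first lemma is the calculation behind [1] and [4], with both limits made explicit.

**Lemma 2.** Under C1–C3,

$$n\,\mathrm{MSE}_F\to c_\alpha^2\rho^2,\qquad n\,\mathrm{MSE}_H\to c_\alpha^2(\rho^2+\gamma^2).$$

*Proof.* On $\mathcal E$, Lemma 1 and (3) give

$$\bar H_n(\hat\theta)=\bar F_n-\bar J-K_n[Z_n]+O_*(n^{-1}),$$

$$\bar F_n(\hat\theta)=\bar F_n-\Gamma_n[Z_n]-K_n[Z_n]+O_*(n^{-1}).$$

Inverting these matrices, we obtain

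$$\hat v_F=v_n+\nabla v_n^TZ_n+O_*(n^{-1}),\qquad \hat v_H=\hat v_F+w_n^TY_nw_n+O_*(n^{-1}).$$

The variables $Y_n$ and $Z_n$ are centered and uncorrelated, and $V_n=v_n+O(n^{-1})$. The result follows from (1). ∎

Thus $R_n$ has a finite limit wherever $\nabla v\ne0$. A divergent advantage throughout a connected open set requires $v$ to be constant there, and the next term of $V_n$ then becomes decisive.

**Lemma 3.** Under C1–C3, $V_n=v_n+v\beta/n+o(n^{-1})$.

*Proof.* Let $Q=e_1^TP_2$. Substituting $\bar J=Y_n+\Gamma_n[Z_n]$ gives

$$Q=w_n^TY_nZ_n+\tfrac12Z_n^TN_nZ_n .$$

By the partition rule in Lemma 1, the first two moments of $nQ$ converge to those of $w^TYZ+\frac12Z^TNZ$. Since $Y$ is centered and independent of $Z\sim\mathcal N(0,F^{-1})$,

$$nEQ\to B,\qquad n^2\operatorname{var}Q\to\kappa+\tfrac12\operatorname{tr}\big[(F^{-1}N)^2\big]. \tag{5}$$

Put $m_n(\theta)=E_\theta\hat t$ and $d_n(\theta)=n\operatorname{cov}_\theta(\hat t,\bar S)$. The same rule shows that, locally uniformly,

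$$n(m_n-t)\to B,\qquad n(d_n-e_1)\to d,$$

for some smooth vector function $d$.

The gradient of the joint density is $n\bar S$ times that density. By Fubini's theorem, the increment of $m_n$ along a segment is therefore the line integral of $d_n$. Passing to the limit gives $d=\nabla B$.

Now regress $\hat t$ on $\bar S$, writing

$$\hat t-m_n=d_n^TZ_n+\xi .$$

The residual $\xi$ is uncorrelated with $\bar S$, and Lemma 1 gives $\xi=Q-EQ+O_*(n^{-3/2})$. Hence

$$V_n=d_n^T\bar F_n^{-1}d_n+n\operatorname{var}\xi=v_n+\frac{2w^T\nabla B}{n}+n\operatorname{var}Q+o(n^{-1}).$$

Now apply (5) and (2). ∎

**Lemma 4.** Under C1–C3, if $v$ is constant near $\theta$, then $\liminf n^2\,\mathrm{MSE}_F\ge c_\alpha^2\beta^2$ at $\theta$.

*Proof.* The first two derivatives of $v_n$ tend to zero uniformly near $\theta$. Also, $E(\hat\theta-\theta)=O(n^{-1})$. Taylor expansion therefore gives

$$E(\hat v_F-v_n)=o(n^{-1}),\qquad E(\hat v_F-v_n)^2=o(n^{-1}).$$

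By Lemma 3 and (1), $E\,\Pi(\hat v_F/V_n)=-c_\alpha\beta/n+o(n^{-1})$. The second moment is at least the square of the mean. ∎

Our extremal models use an exponential family whose natural parameter is given by Kepler's equation. Its variance function is proportional to $(1+m^2)^2$ after rescaling. We prove its existence directly, using a steepest-descent contour of a kind classical for Bessel functions [13]. See [14] for a related representation of the solution of Kepler's equation.

**Lemma 5.** For $|\zeta|<\pi$, let $u(\zeta)\in(-\pi,\pi)$ solve $u+\sin u=\zeta$. For every $\tau>0$ there is a probability law whose cumulant generating function $\Psi$ is finite on $(-\pi,\pi)$ and satisfies $\Psi'(\zeta)=\tau\tan(u(\zeta)/2)$.

*Proof.* The function $D(\zeta)=1/(1+\cos u(\zeta))$ is real analytic on $(-\pi,\pi)$. We first show that it is the Laplace transform of a positive measure.

For small real $y$, its analytic continuation satisfies $D(iy)=D_0(y)$, where

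$$D_0(y)=\frac1{1+\cosh\xi},\qquad y=\xi+\sinh\xi .$$

This formula defines an even, continuous, square-integrable function on $\mathbb R$. Since $D_0\,dy=d\xi$, its truncated Fourier integrals are

$$\int_{-r}^re^{ix(\xi+\sinh\xi)}\,d\xi .$$

Fix $x>0$ and move the contour to

$$\xi+i(\pi-\chi(\xi)),\qquad \chi(\xi)=\arccos(\xi/\sinh\xi)\in[0,\pi/2).$$

On this path the exponent equals $-xh(\xi)$, where $h=\pi-\chi+\cosh\xi\,\sin\chi$. We have $h\ge\pi$, because

$$\cosh\xi\,\sin\chi=\xi\coth\xi\,\tan\chi\ge\chi .$$

Also, $h\sim\cosh\xi$ as $|\xi|\to\infty$.

For large $r$, the vertical sides consist of points $\pm r+iy$ with $0\le y\le3\pi/4$. There the integrand has modulus at most $e^{-x\cosh r\sin y}$, so their contribution tends to zero.

The line element on the new path is $(1-i\chi')\,d\xi$. Its imaginary part contributes nothing, since $\chi'$ is odd and $h$ is even. The Fourier transform of $D_0$ is therefore

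$$\widehat D(x)=\int_{\mathbb R}e^{-|x|h(\xi)}\,d\xi>0 .$$

For $|\zeta|<\pi$,

$$\int e^{\zeta x}\widehat D(x)\,dx=\int\frac{2h}{h^2-\zeta^2}\,d\xi<\infty .$$

By Fourier inversion and analytic continuation, $D$ is the Laplace transform of $\widehat D/2\pi$ on $(-\pi,\pi)$.

It follows that $D^2$ is the Laplace transform of a finite positive measure $\Lambda$, the convolution square of $\widehat D/2\pi$. By Kolmogorov's canonical formula,

$$\Psi(\zeta)=\tau\int(e^{\zeta x}-1-\zeta x)\,x^{-2}\,\Lambda(dx)$$

is the cumulant generating function of an infinitely divisible law. Finally, $\Psi'(0)=0$ and $\Psi''=\tau D^2=\tau\,\frac{d}{d\zeta}\tan(u/2)$. ∎

**Lemma 6.** Fix $p\ge1$, $\gamma_0>0$, $\omega>0$ and $0<T<\pi/(2\omega)$. The following holds for all sufficiently small $\delta>0$. For every smooth $G\ge\gamma_0^2$ on $[-T,T]$ there is an i.i.d. model on

$$\Theta=\{(t,\eta):|t|<T,\ \eta\in\mathbb R^{p-1},\ |\eta|<1/2\}$$

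that satisfies C1–C3 and has

$$w=e_1,\qquad v=1,\qquad \gamma^2=G(t),\qquad \beta=G(t)-G_0(t),$$

where

$$G_0(t)=2p\,\omega^2(1-\delta)(1+\delta\tan^2\omega t). \tag{6}$$

*Proof.* **Construction.** Put

$$\nu_0=-2\omega\tan\omega t,\qquad \nu=(1-\delta)\nu_0,\qquad f=(\cos\omega t)^{2(1-\delta)},$$

so that $f'=\nu f$. Put also

$$\varrho=(\delta-\delta^2f'^2)^{1/2},\qquad A=\delta(1-\delta)\nu_0^2+\delta^2f''^2+\varrho'^2 .$$

For small $\delta$ we have $\varrho>0$. Moreover $A=O(\delta)$ uniformly on $[-T,T]$, so $A<\gamma_0^2$ for small $\delta$. Define a plane curve $\mu_1$ by

$$\mu_1'=\varrho\,(\cos\vartheta,\sin\vartheta),\qquad \vartheta'=\frac{\sqrt{G-A}}{\varrho},\qquad \mu_1(0)=0,\quad\vartheta(0)=0 .$$

Let $\sigma(\eta)=(\eta,\sqrt{1-|\eta|^2})$, a point of the unit sphere in $\mathbb R^p$. If $p=1$, then $\eta$ is absent and $\sigma=1$.

One observation $X$ has three independent parts:

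- $X^{(0)}$ comes from the exponential family generated by the law in Lemma 5, with $\tau=(1-\delta)/(4\omega^2)$ and natural parameter $\zeta(t)=2\omega t+\sin2\omega t$;
- $X^{(1)}\sim\mathcal N(\mu_1(t),I_2)$;
- $X^{(2)}\sim\mathcal N(\mu_2(t,\eta),I_p)$, where $\mu_2=\delta f(t)\sigma(\eta)$.

Write $\mu=(\mu_1,\mu_2)$. The model is a curved exponential family with natural parameter $\phi=(\zeta,\mu)$ and mean $M=(M^0,\mu)$, where $M^0=\tau\tan\omega t$. We take the MLE over the compact closure of $\Theta$.

**Conditions.** Derivatives of the log-density are affine in $X$, which has exponential moments. This gives C1. The convergence in C2 is automatic, and positivity of $F$ is checked below.

For C3, the average log-likelihood ratio of $\theta'$ to $\theta$ is

$$-\mathrm{KL}(\theta,\theta')+(\phi(\theta')-\phi(\theta))\cdot(\bar X-M(\theta)).$$

The map $\phi$ is injective. By compactness, the divergence is bounded away from zero when $|\theta'-\theta|\ge\varepsilon$. Thus $|\hat\theta-\theta|>\varepsilon$ forces a fixed deviation of $\bar X$ from its mean, which has exponentially small probability.

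**Information.** Use subscripts for derivatives, with index 1 for $t$. The score is $\phi_a\cdot(X-M)$, and the centered Hessian is $\phi_{ab}\cdot(X-M)$. Consequently, using (3) for the last identity,

$$F_{ab}=\phi_a\cdot M_b,\qquad \Gamma_{ab,c}=\phi_{ab}\cdot M_c,\qquad N_{bc}=-\sum_aw_a\,\phi_a\cdot M_{bc}. \tag{7}$$

Direct differentiation gives

$$\zeta'(M^0)'=1-\delta,\qquad \zeta''=\nu_0\zeta',\qquad (M^0)''=-\nu_0(M^0)',\qquad |\partial_t\mu|^2=\delta .$$

Since $\sigma\cdot\sigma_b=0$, we obtain, for $b,c\ge2$,

$$F_{11}=1,\qquad F_{1b}=0,\qquad F_{bc}=\delta^2f^2\,\sigma_b\cdot\sigma_c .$$

So $F$ is positive definite, $w=e_1$ and $v=1$.

**The matrix $N$.** Because $|\partial_t\mu|^2$ is constant, (7) gives $N_{11}=\nu$ and $N_{1b}=0$ for $b\ge2$. For $b,c\ge2$,

$$N_{bc}=-\delta^2ff'\,\sigma\cdot\sigma_{bc}=\delta^2ff'\,\sigma_b\cdot\sigma_c=\nu F_{bc}.$$

Hence $N=\nu F$ and $B=p\nu/2$.

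**Curvature.** For $b\ge2$ we have $\phi_{1b}=\nu\phi_b$. Thus $J_{1b}$ is a multiple of a score and $Y_{1b}=0$, which gives $\kappa=\gamma^2$. Also, $\Gamma_{11,1}=\nu$ and $\Gamma_{11,b}=0$ for $b\ge2$. Therefore

$$\gamma^2=\operatorname{var}J_{11}-\nu^2=(1-\delta)\nu_0^2+\varrho'^2+\varrho^2\vartheta'^2+\delta^2f''^2-\nu^2=A+\varrho^2\vartheta'^2=G .$$

Finally, (2) gives $\beta=p\nu'+p\nu^2/2+G=G-G_0$. ∎

### B. Main result

We first prove the bound and then show that it cannot be improved. Throughout, put

$$\lambda=2p\pi^2/L^2 ,$$

so that $\gamma_0^2\ge\lambda$ means $\gamma_0L\ge\pi\sqrt{2p}$.

**Theorem 1.** Assume C1–C3. Let $U\subset\Theta$ be an open set containing a least favorable curve of length $L$ on which $\gamma\ge\gamma_0>0$. If $\gamma_0^2\ge\lambda$, then at every point of some nonempty open subset of $U$,

$$\limsup_{n\to\infty}\frac{R_n}{n}<\frac{\gamma_0^2}{(\gamma_0^2-\lambda)^2},\qquad \liminf_{n\to\infty}\frac{\sqrt{\mathrm{MSE}_F}}{\mathrm{MSE}_H}>\frac1{c_\alpha}\Big(1-\frac{\lambda}{\gamma_0^2}\Big). \tag{8}$$

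When $\gamma_0^2=\lambda$, the first inequality means that its left side is finite.

*Proof.* Replace $U$ by its connected component containing the curve.

Suppose first that $v$ is not constant on $U$. Then $\rho>0$ on a nonempty open subset. By Lemma 2, $R_n$ has a finite limit there and $\sqrt{\mathrm{MSE}_F}/\mathrm{MSE}_H\to\infty$. So (8) holds.

Now suppose that $v$ is constant on $U$. The eigenvalues of $F^{-1}N$ are real, and $(w^TYw)^2\le v\,w^TYF^{-1}Yw$. Both of the following are therefore consequences of the Cauchy–Schwarz inequality:

$$\tfrac12\operatorname{tr}\big[(F^{-1}N)^2\big]\ge\frac2pB^2,\qquad \kappa\ge v\gamma^2 .$$

Put $y(s)=B(\theta(s))/\sqrt v$. Along the curve, $w^T\nabla B=vy'$. Hence (2) gives

$$\beta\ge\gamma^2+2y'+\frac2py^2 . \tag{9}$$

We claim that $2y'+2y^2/p>-\lambda$ at some point of $[0,L]$. Otherwise, with $a=\pi/L$, we would have $py'\le-(y^2+p^2a^2)$ throughout, and so

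$$\frac d{ds}\arctan\frac{y}{pa}=\frac{pa\,y'}{y^2+p^2a^2}\le-a .$$

The arctangent would then decrease by at least $\pi$ on $[0,L]$, which is impossible.

At a point given by the claim, (9) yields $\beta>\gamma^2-\lambda\ge0$. On $x>\lambda$, the function $x/(x-\lambda)^2$ decreases and $1-\lambda/x$ increases. Since $\gamma\ge\gamma_0$ at this point,

$$\frac{\gamma^2}{\beta^2}<\frac{\gamma_0^2}{(\gamma_0^2-\lambda)^2},\qquad \frac{\beta}{\gamma^2}>1-\frac\lambda{\gamma_0^2}.$$

By continuity, these inequalities and $\gamma>0$ persist on a neighborhood. There, Lemmas 2 and 4 give

$$n\,\mathrm{MSE}_H\to c_\alpha^2\gamma^2,\qquad \liminf n^2\,\mathrm{MSE}_F\ge c_\alpha^2\beta^2 ,$$

and (8) follows. ∎

**Theorem 2.** Fix $p\ge1$, $\gamma_0>0$ and $L>0$. Each model below satisfies C1–C3, has $\gamma\ge\gamma_0$ on all of $\Theta$, and contains a least favorable curve of length $L$.

(a) If $\gamma_0^2\ge\lambda$, then for every $\varepsilon>0$ there is an i.i.d. model in which, at every $\theta\in\Theta$,

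$$\liminf_{n\to\infty}\frac{R_n}n\ge\frac{\gamma_0^2}{(\gamma_0^2-\lambda+\varepsilon)^2},\qquad \limsup_{n\to\infty}\frac{\sqrt{\mathrm{MSE}_F}}{\mathrm{MSE}_H}\le\frac{\gamma_0^2-\lambda+\varepsilon}{c_\alpha\gamma_0^2}.$$

(b) If $\gamma_0^2<\lambda$, then for every integer $k\ge0$ there is a model in which, at every $\theta\in\Theta$,

$$\liminf_{n\to\infty}R_n/n^{2k+3}>0 .$$

For $k=0$ the observations are i.i.d. with a fixed density. For $k\ge1$ they are i.i.d. for each $n$, with a density that depends on $n$.

*Proof.* We use Lemma 6 with $\omega<\pi/L$ and $L/2<T<\pi/(2\omega)$. The segment $|t|\le L/2$, $\eta=0$ is then a least favorable curve of length $L$. In these models $\hat v_F=1$, so

$$\mathrm{MSE}_F=\Pi(1/V_n)^2,\qquad n\,\mathrm{MSE}_H\to c_\alpha^2\gamma^2 . \tag{10}$$

(a) Take $G=\gamma_0^2$. Choose $\omega$ close to $\pi/L$, then choose $T$, and then choose $\delta$ small. By (6), we can arrange that $|G_0-\lambda|\le\varepsilon$ on $[-T,T]$. Then $|\beta|\le\gamma_0^2-\lambda+\varepsilon$ everywhere. By Lemma 3 and (10), $n^2\mathrm{MSE}_F\to c_\alpha^2\beta^2$. Both assertions follow.

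(b) Choose $\gamma_0/\sqrt{2p}<\omega<\pi/L$, and take $\delta$ so small that $G_0>\gamma_0^2$ on $[-T,T]$.

For $k=0$, take $G=G_0$. Then $\beta=0$ everywhere. In a fixed i.i.d. model the coefficient $C_{1,n}$ in (4) does not depend on $n$, so Lemma 3 shows that it is zero. Hence $V_n=1+O(n^{-2})$, and (10) gives $\liminf R_n/n^3>0$.

For $k\ge1$, consider the model of Lemma 6 with

$$G=G_0+xG_1+\dots+x^kG_k,$$

where the smooth functions $G_l$ on $[-T,T]$ are still to be chosen. For small $x$ we have $G\ge\gamma_0^2$. At sample size $n$ we use $x=1/n$, except that we use $x=0$ for finitely many small $n$.

The model depends smoothly on $(x,\theta)$ in a compact set. So the verification of C1–C3 in Lemma 6 is uniform in $x$, and the limiting curvature satisfies $\gamma^2=G_0$.

The value of $\eta$ affects $V_n$ only by an exponentially small amount. To see this when $p\ge2$, note that for every $t$ the likelihood is maximized over the whole sphere at $\sigma=\bar X^{(2)}/|\bar X^{(2)}|$. This point lies in the permitted cap, except with exponentially small probability. When it does, $\hat t$ maximizes a function of $(\bar X^{(0)},\bar X^{(1)},|\bar X^{(2)}|)$, and we take the smallest maximizer. The law of this triple does not involve $\eta$. Since $\hat t$ is bounded, it suffices to consider $\eta=0$.

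By (4), with $x=1/n$,

$$V_n-1=\sum_{l=1}^{k+1}x^lC_l(x,t)+O(x^{k+2}).$$

Each $C_l$ is smooth in $(x,t)$, including at $t=\pm T$. Its Taylor coefficient of order $j$ in $x$ depends only on $G_0,\dots,G_j$. Lemmas 3 and 6, applied with $x$ fixed, give

$$C_1(x,t)=xG_1+\dots+x^kG_k .$$

The coefficient of $x$ in $V_n-1$ is therefore zero. For $1\le j\le k$, the coefficient of $x^{j+1}$ is $G_j$ plus a smooth function determined by $G_0,\dots,G_{j-1}$. Choose $G_1,\dots,G_k$ successively so that these coefficients vanish.

Then $V_n=1+O(n^{-k-2})$. By (10), $\mathrm{MSE}_F=O(n^{-2k-4})$, while $\mathrm{MSE}_H$ has exact order $n^{-1}$. ∎

## IV. Examples

The values in this section are calculated from the formulas above, not simulated.

Consider the logistic and Cauchy location families, with the location restricted to a bounded interval. All derivatives of the log-density are bounded, which gives C1. Hoeffding's inequality on a finite net of parameter values gives C3.

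In both families $v$ is constant, and symmetry gives $K=\Gamma=0$. Thus $\beta=\gamma^2$ and $\mathrm{MSE}_F=\Pi(v/V_n)^2$, so that

$$\frac{R_n}n\to\frac1{\gamma^2},\qquad \frac{\sqrt{\mathrm{MSE}_F}}{\mathrm{MSE}_H}\to\frac1{c_\alpha}.$$

These are the limits of the two bounds in (8) as $L\to\infty$. For 95% intervals, $1/c_\alpha\approx8.73$.

| Family (unit scale) | $F$ | $\gamma^2$ | $\lim R_n/n$ | Interval width at which $\gamma L=\pi\sqrt2$ |
|---|---|---|---|---|
| Logistic | $1/3$ | $1/5$ | $5$ | $\pi\sqrt{30}\approx17.2$ |
| Cauchy | $1/2$ | $5/2$ | $0.4$ | $\pi\sqrt{8/5}\approx3.97$ |

For $p=1$, both $\gamma$ and $L$ are invariant under reparametrization. Over a long interval, these families therefore give the expected FIM nearly the largest uniform advantage that any regular model with the same curvature can give it, in any parametrization.

## V. Conclusions and Future Work

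Under C1–C3 and the criterion of [1], the possible advantage of the expected FIM changes at $\gamma_0L=\pi\sqrt{2p}$. At and above this threshold, the advantage is at most linear in $n$ on some open set, and above it (8) gives the best constant. Below the threshold, the advantage can be at least cubic at every parameter value. The reason for the bound is that curvature inflates the variance of the MLE, which the expected FIM does not register. A decreasing bias can offset this inflation, but by (9) only over a limited length.

The theorems concern the level functional of [1], not the actual coverage probability of the random interval. They also do not restrict variance estimates that include a second-order correction.

Two questions remain open. The first is whether, below the threshold, every power of $n$ can be reached by an i.i.d. model that does not depend on $n$. The second is to find the corresponding threshold for joint confidence ellipsoids.
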